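# The Randomness Complexity of Corruption Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much private randomness a learner needs to make its regret additive in an unknown amount of corruption $C$. Against an adaptive adversary, $b\le T$ random bits over $T$ rounds allow regret of order $T/\sqrt b+C$ and no better, up to logarithmic factors. For $K$-armed bandits we find the rate up to a constant factor, and conclude that regret $O(\sqrt{KT}+C)$ takes $\Theta(T\log K)$ bits. For gap-dependent guarantees in tabular MDPs, we prove an analogue of the Lai–Robbins theorem for randomness. The least entropy that a robust learner can spend on an MDP $M$ is $(\frac12+o(1))W(M)\ln^2T$, where $W(M)$ is the value of an explicit linear program. Weaker adversaries are much cheaper to resist. Against an oblivious one, $(\frac12+o(1))\log_2T$ bits are necessary and sufficient for regret $\widetilde O(\sqrt T+C)$. Against an efficient one, an efficient learner can manage with $T^{1-\Omega(1)}$ bits if and only if one-way functions exist.

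## 1 Introduction

In corruption-robust reinforcement learning, an adversary may alter the rewards and transitions before each episode. The learner does not know the total alteration $C$, and wants a regret bound that grows slowly with it (Lykouris et al., 2018, 2021). Wei, Dann and Zimmert (2022) solved this problem by model selection. Their algorithm COBE has regret $\widetilde O(\sqrt T+C)$. Its refinement G-COBE has regret $\widetilde O(\min\{1/\Delta,\sqrt T\}+C)$, where $\Delta$ is the gap of the best policy.

Wei et al. attribute their gain over earlier regret balancing methods to one change: the base algorithm is drawn at random in every round. This costs $\Theta(T)$ random bits. Some randomness is unavoidable. An adversary can predict a deterministic learner (Liu et al., 2024), and additive bounds for unknown $C$ are impossible against an adversary who knows the action (Bogunovic et al., 2021; He et al., 2022). To our knowledge, nothing is known about adaptive corruption between these two extremes, although an implementation with a finite seed lies there. We therefore ask: *how much randomness does it take to be robust to an unknown amount of corruption?*

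In the worst case, $b$ bits are worth about $b$ samples. Capping the sampling rates of COBE gives regret $\widetilde O(T/\sqrt b+C)$, and no learner does better. So COBE cannot be derandomized by more than logarithmic factors. For bandits we identify the logarithms as well.

On a fixed instance far less is needed, and we find the exact amount. Consider learners with regret $T^{o(1)}(1+C)$, a class that contains G-COBE. On a Bernoulli bandit, the least entropy they can spend is
$$\Big(\frac12+o(1)\Big)\sum_{i\ne i^\star}\frac{\ln^2T}{\mathrm{kl}(\mu_i,\mu^\star)} .$$
We prove this for tabular MDPs, where the sum becomes a linear program. The Lai–Robbins theorem says how often a learner must explore. Our proof shows how unpredictable this exploration must be: for every $x\in(0,1)$, a $1-x$ fraction of it must take place in rounds where exploring had probability below $T^{-x}$.

The lower bounds combine a change of measure with the entropy method from repeated games (Neyman and Okada, 2000). The adversary corrupts every round in which exploration is likely. The learner then learns only from unlikely explorations, and each of these uses up entropy.

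**Weaker adversaries.** We also settle the question for oblivious and for computationally bounded adversaries. Table 1 lists the results, and Appendix A discusses related work.

**Table 1.** Randomness that is necessary and sufficient when $C$ is unknown.

| Adversary | Setting | Regret | Randomness | Result |
|---|---|---|---|---|
| adaptive | bandits and MDPs | $\widetilde O(R+C)$, $\sqrt T\le R\le T$ | $\widetilde\Theta(T^2/R^2)$ | Thms. 3, 4 |
| adaptive | $K$-armed bandits | $O(\sqrt{KT}+C)$ | $\Theta(T\log K)$ | Thm. 5 |
| adaptive | fixed tabular MDP | $T^{o(1)}(1+C)$ | $(\frac12+o(1))W(M)\ln^2T$ nats | Thm. 6 |
| oblivious | no contexts | $\widetilde O(\sqrt T+C)$ | $(\frac12+o(1))\log_2T$ bits | Thm. 11 |
| efficient | two-armed bandits | $\widetilde O(\sqrt T+C)$ | $T^{1-\Omega(1)}$ iff one-way functions exist | Thm. 12 |

## 2 Problem Setting

We use the framework of Wei et al. (2022). The *history* consists of all earlier contexts, policies and observations. In round $t$, the adversary sees the history and picks a context $x_t$ and a corrupted model $M_t$. The learner sees $x_t$ and picks a policy $\pi_t\in\Pi$. It then receives an observation, which includes a reward $r_t\in[0,1]$ with mean $\mu_t^{\pi_t}(x_t)$.

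The uncorrupted means are $\mu^\pi(x)$, and one policy $\pi^\star$ is optimal in every context. The regret is
$$\mathrm{Reg}=\sum_{t=1}^T\big(\mu^{\pi^\star}(x_t)-\mu^{\pi_t}(x_t)\big).$$
The corruption of round $t$ is a number $c_t\le c_{\max}$ that bounds $\max_\pi|\mu_t^\pi(x_t)-\mu^\pi(x_t)|$, and $C=\sum_tc_t$. A learner is *$(R,\kappa)$-robust* if $\mathbb E\,\mathrm{Reg}\le R+\kappa\,\mathbb EC$ for every instance and every adversary.

**Bandits.** The policies are $K\ge2$ arms, and $c_t=\max_i|\mu_t^i-\mu^i|$.

**Episodic MDPs.** There are $S$ states, $A\ge2$ actions and $H$ steps, with per-step rewards in $[0,1/H]$. If $\mathcal T$ and $\mathcal T_t$ are the true and corrupted Bellman operators, then
$$c_t=H\sup_{s,a}\sup_{V\in[0,1]^S}|(\mathcal TV-\mathcal T_tV)(s,a)|\le2H.$$

**Other notation.** $\mathsf H$ is Shannon entropy in nats, $\mathrm{kl}$ is the Bernoulli divergence, and $\mathrm{TV}$ is total variation distance. Without contexts, $M(\pi)$ is the law of the observation when $\pi$ is played in model $M$.

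### 2.1 Two Ways to Count Randomness

We can count the fair bits that the learner reads, or we can measure how unpredictable it is. Let $p_t$ be the law of $\pi_t$ given the history and $x_t$. As a function of these, it is determined by the learner alone. Define
$$\mathrm{Ent}=\mathbb E\sum_{t=1}^T\mathsf H(p_t).$$
The two measures agree.

**Lemma 1.** *(a) $\mathrm{Ent}$ is at most the expected total entropy of the learner's private draws. In particular, a learner that reads $N$ fair bits has $\mathrm{Ent}\le(\ln2)\,\mathbb EN$.*

*(b) Every learner can be implemented with $\mathbb EN\le\mathrm{Ent}/\ln2+4$.*

The learner may use the noise in its observations free of charge. The adversary sees this noise too.

### 2.2 Masking

Our lower bounds use one attack. The true model is $M'$, and the adversary wants the learner to believe in $M$. A *masking rule* computes a bit $z_t$ from the history, possibly with coins of its own. The adversary *masks* round $t$, that is, sets $M_t=M$, if $z_t=1$ and $z_1+\dots+z_t\le m$. Otherwise it sets $M_t=M'$.

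Let $\mathbb P'$ be the resulting law. Let $\mathbb P$ be the law in the uncorrupted model $M$, where the $z_t$ are computed but have no effect.

**Lemma 2.** *For every event $G\subseteq\{\sum_tz_t\le m\}$ determined by the history and the $z_t$,*
$$\mathrm{kl}\big(\mathbb P(G),\mathbb P'(G)\big)\le\mathbb E_{\mathbb P}\sum_{t=1}^T(1-z_t)\,\mathrm{KL}\big(M(\pi_t)\,\|\,M'(\pi_t)\big).$$

## 3 Gap-Independent Bounds

### 3.1 Model Selection with Few Bits

We start from a type-a base algorithm in the sense of Wei et al., and require it to be deterministic. All of their base algorithms are deterministic.

**Assumption 1.** *The base algorithm is deterministic and takes a budget $\theta$. With probability $1-\delta$, for every $t$ with $\sum_{\tau\le t}c_\tau\le\theta$,*
$$\sum_{\tau\le t}(r_\tau^{\pi^\star}-r_\tau)\le\mathcal R(t,\theta)=\sqrt{\beta_1t}+\beta_2\theta+\beta_3 .$$
*Here $r_\tau^{\pi^\star}$ is the reward that $\pi^\star$ would have received, and $\beta_1,\beta_2,\beta_3\ge1$.*

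In its epoch $k$, COBE runs copies $i=k,\dots,k_{\max}$ of the base algorithm, where $k_{\max}=\lceil\log_2(c_{\max}T)\rceil$. Copy $i$ assumes that $C\le2^i$ and is played with probability $\alpha_i$. We cap these probabilities at a level $q$:
$$\alpha_i=\min\{2^{k-i-1},q\}\quad(i>k),\qquad\alpha_k=1-\sum_{i>k}\alpha_i.\tag{1}$$
Given a target regret $\rho$, we start from $k=\min\{k_{\max},\lceil\log_2(\rho/\beta_2)\rceil\}$.

**Theorem 3.** *Let $1\le b\le T$, $\beta_0=\sqrt{\beta_1}+\beta_2c_{\max}+\beta_3$ and $\rho\ge\sqrt{\beta_1T}+\beta_0$. For a suitable $q$, this learner has $\mathrm{Ent}\le b$, and with probability $1-\widetilde O(\delta)$,*
$$\mathrm{Reg}=\widetilde O\left(\rho+\beta_2C+\mathbf 1[\beta_2C>\rho]\Big(T\sqrt{\beta_1/b}+\beta_0T/b\Big)\right).$$

The cautious copies now play only about $b$ rounds, so they locate the optimal value only to accuracy $\sqrt{\beta_1/b}$. One might hope to do better by reusing bits or by exploring in long blocks. This is impossible.

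### 3.2 Matching Lower Bounds

**Theorem 4.** *Let $\kappa,b\ge1$. Suppose that a learner is $(R,\kappa)$-robust on $K$-armed Bernoulli bandits and has $\mathrm{Ent}\le b$ on every uncorrupted instance. Then, for a universal $c>0$,*
$$R\Big(1+\frac\kappa K\Big)\ge cT\min\left\{1,\sqrt{\frac Kb\ln\Big(2+\frac{KT}{\kappa b}\Big)}\right\}.$$

The adversary picks an arm on which the learner spends little entropy. It can afford to mask every round in which this arm has probability above roughly $\kappa b/(KT)$. Each remaining pull of the arm costs about $\ln(KT/(\kappa b))$ nats, so there are too few of them to reveal that the arm is the best.

The logarithm in this bound is tight.

**Theorem 5.** *Fix a constant $\kappa\ge2$, and let $T\ge K$ and $b\ge1$. In $K$-armed bandits, the least $R$ for which some $(R,\kappa)$-robust learner always has $\mathrm{Ent}\le b$ is*
$$\Theta\left(\min\left\{T,\ \sqrt{KT}+T\sqrt{\frac Kb\ln\Big(2+\frac{KT}b\Big)}\right\}\right).$$

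Hence regret $O(\sqrt{KT}+C)$ requires $b=\Omega(T\log K)$. Up to a constant, this is the entropy of playing uniformly at random.

## 4 Gap-Dependent Bounds

We now fix the instance and let $T$ grow. Let $\mathcal M$ be the set of layered MDPs with given layers, given actions and a single initial state. A pair $(s,a)$ yields a reward $\sigma\in\{0,1/H\}$ and, independently, a state $s'$ in the next layer. We write $P(s,a)$ for this product law. In this section the corrupted MDPs also lie in $\mathcal M$.

The set $\Pi$ consists of the $K$ deterministic policies. The observation is the trajectory with its rewards, which lies in a finite set $\mathcal O$.

An MDP is *regular* if every $P(s,a)$ has full support and the optimal policy is unique. A sequence of learners, one for each $T$, is *consistent* if for every regular $M$, every $\varepsilon>0$ and all large $T$,
$$\mathbb E\,\mathrm{Reg}\le T^\varepsilon(1+\mathbb EC)\quad\text{against every adversary.}$$
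G-COBE is consistent by Theorem 4 of Wei et al. (2022).

Let $M$ be regular, with optimal values $V^\star$ and visiting probabilities $d^\pi(s,a)$. For $a\neq\pi^\star(s)$, define
$$I(s,a)=\inf\Big\{\mathrm{KL}\big(P(s,a)\|P'\big):\ \mathbb E_{P'}[\sigma+V^\star(s')]>V^\star(s)\Big\},$$
where $P'$ ranges over product laws. Regularity gives $0<I(s,a)<\infty$. Let
$$W(M)=\min\Big\{\sum_{\pi\ne\pi^\star}w_\pi:\ w\ge0,\ \sum_{\pi\ne\pi^\star}w_\pi d^\pi(s,a)\ge\frac1{I(s,a)}\ \text{ whenever }a\ne\pi^\star(s)\Big\}.\tag{2}$$
This is the program of Graves and Lai (1997), except that every suboptimal policy costs $1$ instead of its gap. For bandits, $W=\sum_{i\neq i^\star}1/\mathrm{kl}(\mu_i,\mu^\star)$.

**Theorem 6.** *(a) On every uncorrupted regular $M$, every consistent learner satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm{Ent}}{\ln^2T}\ge\frac{W(M)}2 .$$

*(b) Let $g(T)$ grow faster than every power of $\ln T$. There is a learner with the following two properties.*

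- *For every $M\in\mathcal M$ and all large $T$, it has $\mathbb E\,\mathrm{Reg}\le g(T)(1+\mathbb EC)$ against every adversary.*
- *On every uncorrupted regular $M$, it has $\mathrm{Ent}\le(\frac12+o(1))W(M)\ln^2T$.*

### 4.1 Where the Constant Comes From

Suppose that the adversary masks every round in which the learner leaves $\pi^\star$ with probability at least $T^{-x}$. There are only $T^{x+o(1)}$ such rounds. A consistent learner may therefore be fooled with probability at most $T^{x-1+o(1)}$.

By Lemma 2, this takes $(1-x)W\ln T$ explorations of probability below $T^{-x}$. An exploration of probability $T^{-x}$ costs $x\ln T$ nats. The total is at least $W\ln^2T\int_0^1(1-x)\,dx$.

### 4.2 Algorithm Overview

The matching learner first picks a candidate policy $\hat\pi$ deterministically. It then plays $\hat\pi$ in stages of geometrically growing length. Every stage contains the same expected number of *audits*, which are plays of other policies at random times.

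We may assume that $g(T)\le e^{\sqrt{\ln T}}$. Set
$$\ell=\ln T,\quad L=g(T)^{1/4},\quad\lambda=\ln L,\quad\eta=\Big(\frac{\ln\ell}\lambda\Big)^{1/4},\quad J=\lceil\ell/\lambda\rceil,\quad T_j=\lceil L^j\rceil .$$
Then $\eta\to0$ and $J\to\infty$.

> **Algorithm 1 (AUDIT)**
>
> **Phase 1.** Play every policy $\lceil\ell^2\rceil$ times. Let $\hat Q(\pi)$ be the empirical law of the observations of $\pi$, and let $\hat\pi$ have the best empirical reward. Define
> $$B_\pi=\{Q:\mathrm{TV}(Q,\hat Q(\pi))\le\eta\},$$
> $$\mathrm{Alt}=\{M'\in\mathcal M:\ \hat\pi\text{ is suboptimal in }M',\ \mathrm{TV}(M'(\hat\pi),\hat Q(\hat\pi))\le2\eta\}.$$
> Choose weights $\hat w_\pi\in\eta\mathbb N\cap[\eta,1/\eta]$, for $\pi\neq\hat\pi$, of least sum subject to
> $$\sum_{\pi\ne\hat\pi}\hat w_\pi\min_{Q\in B_\pi}\mathrm{KL}(Q\|M'(\pi))\ge1\quad\text{for all }M'\in\mathrm{Alt}.\tag{3}$$
> If there are none, go to Phase 3. Otherwise set $n_\pi=\lceil(1+\eta)\hat w_\pi\lambda\rceil$.
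>
> **Phase 2.** For $j=1,\dots,J$, until the horizon is reached:
> 1. For $T_j$ rounds, play each $\pi\ne\hat\pi$ with probability $(1+\eta)n_\pi/T_j$, and play $\hat\pi$ otherwise.
> 2. Set $n_{\hat\pi}=\lceil T_j/2\rceil$. The stage *passes* if every $\pi$ was played at least $n_\pi$ times in it, and the empirical law of its first $n_\pi$ observations lies in $B_\pi$. If the stage does not pass, go to Phase 3.
>
> **Phase 3.** Run the learner of Lemma 7 in the remaining rounds.

For large $T$, the audit probabilities sum to at most $1/4$. For the finitely many other $T$, we run Phase 3 alone.

**Lemma 7.** *There is a learner such that, for every $M\in\mathcal M$ with smallest positive policy gap $\Delta$ and all large $T$, $\mathbb E\,\mathrm{Reg}\le O(K\ell^3)+8\,\mathbb EC/\Delta$ against every adversary.*

Call stage $j$ *light* if its corruption is at most $T_j/L^2$. A wrong candidate survives a light stage with probability at most $1/L$. This offsets the growth of the stage lengths.

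**Lemma 8.** *The following holds for all large $T$, every true $M'\in\mathcal M$ and every adversary. Given any history up to the start of stage $j$ in which $\hat\pi$ is suboptimal in $M'$, the probability that the stage is light and passes is at most $1/L$.*

Without corruption, the weights are nearly optimal for (2).

**Lemma 9.** *Let $M$ be regular and $\varepsilon>0$. For all large $T$, if $\mathrm{TV}(\hat Q(\pi),M(\pi))\le\eta/2$ for every $\pi$, then $\hat\pi=\pi^\star$, the weights exist, and $\sum_\pi\hat w_\pi\le(1+\varepsilon)W(M)+K\eta$.*

Appendix E proves these lemmas and Theorem 6.

## 5 Applications to Different Settings and Adversaries

**Tabular and linear models.** Robust UCBVI satisfies Assumption 1 with $\beta_1=\beta_2=SA$ and $\beta_3=S^2A$, up to factors polynomial in $H$ and the logarithms (Lykouris et al., 2021; Wei et al., 2022).

**Corollary 10.** *Let $S^3A\le b\le T$, $R\ge\sqrt{SAT}+S^2A$ and $\kappa\ge SA$. Up to such factors, an $(R,\kappa)$-robust learner for tabular MDPs with $\mathrm{Ent}\le b$ exists if*
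$$R\,\kappa\,\sqrt b\ \ge\ (SA)^{3/2}\,T .$$
*The condition is also necessary when $S=2+(A^D-1)/(A-1)$ for a positive integer $D\le H/2$.*

Theorem 3 applies equally to the type-a base algorithms of Wei et al. for linear bandits, linear contextual bandits and linear MDPs. These settings contain two-armed bandits, so the resulting dependence $T/\sqrt b+C$ is optimal.

**Oblivious adversaries.** An oblivious adversary fixes $M_1,\dots,M_T$ in advance. One random shift of a periodic schedule can then replace all the draws of COBE.

**Theorem 11.** *Without contexts and under Assumption 1, $\lceil\frac12\log_2T\rceil$ bits suffice for expected regret $\widetilde O(\sqrt{\beta_1T}+\beta_2C+\beta_3)$ against oblivious adversaries.*

*Conversely, suppose that a learner reads at most $b$ bits and is $(R,\kappa)$-robust against oblivious adversaries on two-armed bandits. Then $2^b\ge\frac{T/2-R}{(1+2\kappa)R}$.*

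**Efficient adversaries.** Consider two-armed Bernoulli bandits whose means have $O(\log T)$ binary digits. A learner is *efficient* if it runs in time $\mathrm{poly}(T)$. An adversary is *efficient* if it is a family of randomized circuits of size $\mathrm{poly}(T)$.

A learner *resists* efficient adversaries if there is a constant $c$ with the following property. For every sequence of instances and every efficient adversary, $\mathbb E\,\mathrm{Reg}\le(\ln T)^c(\sqrt T+\mathbb EC)$ for all large $T$.

**Theorem 12.** *The following are equivalent.*

1. *One-way functions secure against polynomial-size circuits exist.*
2. *For every $\gamma\in(0,1)$, some efficient learner reads at most $T^\gamma$ bits and resists efficient adversaries.*
3. *Such a learner exists for some $\gamma\in(0,1)$.*

Running COBE from a short seed with a cryptographic generator is therefore safe against efficient adversaries. No efficient learner can use such a seed under a weaker assumption.

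## 6 Conclusions and Future Work

We have determined the randomness needed for robustness to unknown corruption, both in the worst case and on each regular MDP. Several questions remain.

- The learner of Theorem 6(b) is asymptotic and inefficient, and its factor $g(T)$ is slightly more than polylogarithmic. Is the constant $W/2$ attainable with regret $O(\log T+C)$?
- For linear models, our bounds are tight in $T$ and $b$ but not in the dimension.
- Our adaptive adversary sees every reward. If it does not, the learner may be able to extract private bits from the noise. How many bits are needed then?

## Appendix A. Related Work

**Randomization under corruption.** Diluting corruption by random subsampling goes back to Lykouris et al. (2018) and Gupta et al. (2019). The closest lower bounds concern fully predictable learners. Bogunovic et al. (2021) and He et al. (2022, Theorem 4.12) hide a good action from a learner whose choice is visible. Liu et al. (2024, Proposition 1) transfer such a bound to deterministic learners. Masking extends this attack to partly predictable learners. Theorem 3 is a retuning of COBE and relies on the analysis of Wei et al. (2022).

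**Bounded entropy in repeated games.** Neyman and Okada (2000) and Gossner and Vieille (2002) charge a player's unpredictability to an entropy budget. Budinich and Fortnow (2011) and Hubáček et al. (2016) connect limited randomness with one-way functions, and Theorem 12 follows their approach. In those games the payoffs are known and a predicted move loses at once. Here a predicted move loses only its information, which leads to different rates.

**Instance-dependent bounds.** The constraints of (2) come from Lai and Robbins (1985), Burnetas and Katehakis (1997), and Graves and Lai (1997). We change measure in the manner of Garivier et al. (2019). Algorithm 1 uses the pattern of estimation, verification and fallback from Lattimore and Szepesvári (2017). A $\log^2T$ barrier also appears in Auer and Chiang (2016), Lee et al. (2021), and Castiglioni and Stradi (2026). Theirs concerns the regret of learners with high-probability guarantees. Ours concerns entropy and needs only a guarantee in expectation.

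**Batching and short seeds.** The learner of Theorem 5 is a mini-batching scheme (Arora et al., 2012) with random batch lengths. Bubeck et al. (2020, Section 3.9) shorten shared randomness against an oblivious adversary with a non-explicit generator. Theorem 11 is explicit and has the optimal leading constant. Its test is a form of regret balancing (Abbasi-Yadkori et al., 2020).

## Appendix B. Standard Inequalities

Suppose that a law $p$ on $K$ points gives mass $1-u$ to one point. Then
$$u\ln(1/u)\le\mathsf H(p)\le u\ln(eK/u)\le u\ln(eKT)+1/T,\tag{4}$$
and $u\ln(eK/u)$ increases on $(0,1]$. We also use $\mathrm{kl}(x,y)\ge2(x-y)^2$ and $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$.

Let $\hat P$ be the empirical law of $n$ independent samples from a law $P$ on $\mathcal O$. Hoeffding's inequality and Sanov's theorem give
$$\Pr[\mathrm{TV}(\hat P,P)>\eta/2]\le2^{|\mathcal O|}e^{-n\eta^2/2},\tag{5}$$
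$$\Pr[\hat P\in B]\le(n+1)^{|\mathcal O|}\exp\Big(-n\inf_{Q\in B}\mathrm{KL}(Q\|P)\Big).\tag{6}$$

## Appendix C. Omitted Proofs in Section 2

**Proof of Lemma 1.** Let $v=\prod_tp_t(\pi_t)$, so that $\mathrm{Ent}=\mathbb E\ln(1/v)$. This $v$ is the probability that the learner outputs the realized policies when it is fed the realized contexts and observations. It is at least the probability of the realized private draws, which is $2^{-N}$ for fair bits. This proves (a).

For (b), we use the interval algorithm of Han and Hoshi (1997). View the bits as a uniform number $U\in[0,1]$, and start from the interval $[0,1]$. In round $t$, split the current interval in the proportions $p_t$. Read just enough bits to find the part containing $U$, and play its policy.

Given the final history, $U$ is uniform on an interval of length $v$. More than $k$ bits are read only if $U$ is within $2^{-k}$ of an endpoint, which has probability at most $2^{1-k}/v$. Summing over $k$ gives $\mathbb E[N\mid\text{history}]\le\log_2(1/v)+4$. ∎

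**Proof of Lemma 2.** Let $\mathbb P''$ be the law when the cap $m$ is removed. The two adversaries coincide until the cap is exceeded, so $\mathbb P''(G)=\mathbb P'(G)$.

Given the past, $(z_t,\pi_t)$ has the same law under $\mathbb P$ and $\mathbb P''$. So does the observation if $z_t=1$. By the chain rule, the right-hand side of the lemma equals $\mathrm{KL}(\mathbb P\|\mathbb P'')$. The data processing inequality finishes the proof. ∎

## Appendix D. Omitted Proofs in Section 3

**Proof of Theorem 3.** Let $q\le1$ be the largest value with $Tk_{\max}q\ln(e/q)\le b$. Then $1/q=\widetilde O(T/b)$. Since $\mathsf H(\alpha)\le\sum_{i>k}\alpha_i\ln(e/\alpha_i)$, Lemma 1(a) gives $\mathrm{Ent}\le b$.

We use Lemmas 1 and 2 of Wei et al. (2022), which hold for every positive non-increasing $\alpha$. Copy $i$ receives the budget $\theta_i=1.25\alpha_i2^i+21c_{\max}\log(T/\delta)$. Let $N_i$ be its number of rounds in epoch $k$. Let $i^\star\ge k$ be the least index such that $2^{i^\star}$ bounds the corruption of the epoch. With probability $1-O(k_{\max}\delta)$, the epoch does not end while its corruption is at most $2^k$, and its sum of $r_t^{\pi^\star}-r_t$ is at most
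$$\sum_i\mathcal R(N_i,\theta_i)+\mathbf 1[i^\star>k]\,\widetilde O\left(\sqrt{T/\alpha_{i^\star}}+\mathcal R(N_{i^\star},\theta_{i^\star})/\alpha_{i^\star}\right).$$

By (1), $\alpha_i2^i\le2^k$, so the first term is $\widetilde O(\rho+\beta_22^k)$. Every epoch that is reached has $\beta_22^k\le2\rho+2\beta_2C$.

If $i^\star>k$, then $\beta_2C>\beta_22^k\ge\rho$ and $2^{i^\star}\le2C$. A Chernoff bound gives $N_{i^\star}=\widetilde O(\alpha_{i^\star}T+1)$. So the second term is
$$\widetilde O\Big(\sqrt{\beta_1T/\alpha_{i^\star}}+\beta_0/\alpha_{i^\star}+\beta_2C\Big).$$
Now $1/\alpha_{i^\star}\le2^{i^\star-k+1}+1/q$. The first summand contributes $\widetilde O(\rho2^{i^\star-k})=\widetilde O(\beta_2C)$. The second contributes $\widetilde O(T\sqrt{\beta_1/b}+\beta_0T/b)$.

There are at most $k_{\max}$ epochs. Finally, Azuma's inequality gives $\mathrm{Reg}\le\sum_t(r_t^{\pi^\star}-r_t)+2C+\widetilde O(\sqrt T)$. ∎

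The next lemma is used for both Theorem 4 and Theorem 12. For $\Delta\le1/4$, let $M_\Delta$ be the Bernoulli bandit with $\mu^1=1/2$ and all other means equal to $1/2-\Delta$. Let $N_i$ count the pulls of arm $i$.

**Lemma 13.** *Suppose that an arm $i\ne1$ and a masking rule satisfy, in the uncorrupted $M_\Delta$,*
$$\mathbb EN_i\le\frac T{16},\qquad\mathbb E\sum_tz_t\le\frac T{128\kappa},\qquad\mathbb E\sum_t(1-z_t)\mathbf 1[\pi_t=i]\le\frac1{128\Delta^2}.$$
*Let the true model be $M_\Delta$ with $\mu^i$ raised to $1/2+\Delta$, and mask with cap $m=T/(32\kappa)$. Then $\mathbb E\,\mathrm{Reg}-\kappa\,\mathbb EC\ge\Delta T/16$.*

**Proof.** Let $G=\{N_i\le T/2,\ \sum_tz_t\le m\}$. Markov's inequality gives $\mathbb P(G)\ge1/2$. Since $\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)\le16\Delta^2$, Lemma 2 gives $\mathrm{kl}(\mathbb P(G),\mathbb P'(G))\le1/8$. Hence $\mathbb P'(G)\ge1/4$.

On $G$ the true regret is at least $\Delta T/2$, so its expectation is at least $\Delta T/8$. Meanwhile $\kappa C\le2\kappa\Delta m=\Delta T/16$. ∎

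**Proof of Theorem 4.** Set
$$\tau=\min\Big\{\frac12,\frac{2^{11}\kappa b}{KT}\Big\},\qquad\Delta=\min\Big\{\frac14,\sqrt{\frac{K\ln(1/\tau)}{512\,b}}\Big\}.$$
Since $\ln(1/\tau)=\Omega(\ln(2+KT/(\kappa b)))$, it suffices to rule out $R(1+\kappa/K)\le2^{-11}\Delta T$. Suppose that this inequality holds.

In the uncorrupted $M_\Delta$, let $e_i=\mathbb E\sum_tp_t(i)\ln(1/p_t(i))$. Then $\sum_ie_i\le b$ and $\sum_{i\ne1}\mathbb EN_i\le R/\Delta$. So some arm $i\ne1$ has both
$$e_i\le\frac{4b}K\qquad\text{and}\qquad\mathbb EN_i\le\frac{4R}{K\Delta}\le\frac T{16}.$$

Take $z_t=\mathbf 1[p_t(i)\ge\tau]$. The rounds with $z_t=1$ are of two kinds.

- The expected number of rounds with $p_t(i)\ge1/2$ is at most $2\,\mathbb EN_i\le T/(256\kappa)$.
- A round with $\tau\le p_t(i)<1/2$ requires $\tau<1/2$ and contributes at least $\tau\ln2$ to $e_i$. The expected number of these rounds is at most $6b/(K\tau)\le T/(256\kappa)$.

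When $z_t=0$, we have $p_t(i)\le p_t(i)\ln(1/p_t(i))/\ln(1/\tau)$. So the expected number of pulls of $i$ in these rounds is at most $e_i/\ln(1/\tau)\le1/(128\Delta^2)$.

Lemma 13 now gives $R\ge\Delta T/16$, a contradiction. ∎

**Proof of Theorem 5.** The lower bound follows from Theorem 4 and the $\Omega(\sqrt{KT})$ bound of Auer et al. (2002).

For the upper bound, let $n\in(0,T]$ be the largest real with $n\ln(eKT/n)\le b$, and put $q=n/T$. Each round is *fresh* independently with probability $q$. In a fresh round, play and update Tsallis-INF. In any other round, repeat the previous arm, which is initially arm 1, and discard the reward. The arm changes with probability at most $q$, so (4) gives $\mathrm{Ent}\le Tq\ln(eK/q)\le b$.

Over $N$ rounds of an adversarial bandit, Tsallis-INF has expected regret at most $4\sqrt{KN}+1$ against any fixed arm (Zimmert and Seldin, 2021, Theorem 1). We apply this conditionally on the set of fresh rounds. Also, $c_t$ is independent of whether round $t$ is fresh. Therefore
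$$\mathbb E\sum_{t\text{ fresh}}(\mu^{\pi^\star}-\mu^{\pi_t})\le4\sqrt{Kn}+1+2q\,\mathbb EC.$$
An arm drawn in a fresh round is kept for an independent time of mean at most $1/q$. The same holds for the initial arm. Hence
$$\mathbb E\,\mathrm{Reg}\le(4\sqrt{Kn}+2)/q+2\,\mathbb EC.$$
Since the regret never exceeds $T$, we may take $R=\min\{T,6T\sqrt{K/n}\}$.

If $n=T$, we are done. Otherwise put $y=KT/n$ and $x=KT/b$, so that $x=y/\ln(ey)\ge\sqrt y/2$. Then $b/n=\ln(ey)\le1+2\ln(2x)\le6\ln(2+x)$, which gives the claimed rate. ∎

## Appendix E. Omitted Proofs in Section 4

**Proof of Theorem 6(a).** Let $u_t=1-p_t(\pi^\star)$. For $x\in(0,1)$, define, in the uncorrupted $M$,
$$n_\pi(x)=\mathbb E\sum_tp_t(\pi)\mathbf 1[u_t<T^{-x}],\qquad n(x)=\sum_{\pi\ne\pi^\star}n_\pi(x).$$

*The alternatives.* Fix $(s,a)$ with $a\ne\pi^\star(s)$. Let $M'$ be $M$ with $P(s,a)$ replaced by a law $P'$ that is feasible for $I(s,a)$ and has finite divergence. Then $P'$ has full support.

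Moving both factors of $P'$ towards those of $P(s,a)$ does not increase the divergence. So we may assume that the excess $\mathbb E_{P'}[\sigma+V^\star(s')]-V^\star(s)$ is positive and below every action gap of $M$. Then $M'$ has a unique optimal action in every state, so it is regular. The policy $\pi^\star$ has some gap $\Delta'>0$ in $M'$.

*The attack.* Fix $\varepsilon>0$. Take $z_t=\mathbf 1[u_t\ge T^{-x}]$ and $m=T^{x+2\varepsilon}$. Let $G$ be the event that $\sum_tz_t\le m$ and that $\pi^\star$ is played at least $T/2$ times.

Consistency in $M$ gives $\mathbb E\sum_tu_t=O(T^\varepsilon)$. Since $z_t\le T^xu_t$, Markov's inequality gives $\mathbb P(G)\to1$. Consistency in $M'$ gives
$$\tfrac12\Delta'T\,\mathbb P'(G)\le T^\varepsilon(1+2Hm),$$
so $\mathbb P'(G)\le T^{x-1+4\varepsilon}$ for large $T$.

We have $\mathrm{KL}(M(\pi)\|M'(\pi))=d^\pi(s,a)\,\mathrm{KL}(P(s,a)\|P')$. Lemma 2 therefore yields
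$$\sum_{\pi\ne\pi^\star}n_\pi(x)\,d^\pi(s,a)\,\mathrm{KL}(P(s,a)\|P')\ge(1-x-4\varepsilon-o(1))\ln T.$$
Letting $\varepsilon\to0$ and taking the infimum over $P'$, we get
$$\liminf_{T\to\infty}\frac1{\ln T}\sum_{\pi\ne\pi^\star}n_\pi(x)\,d^\pi(s,a)\ge\frac{1-x}{I(s,a)}.$$
There are finitely many pairs, so (2) gives $\liminf n(x)/\ln T\ge(1-x)W(M)$.

*Integration.* By (4),
$$\mathsf H(p_t)\ge u_t\ln(1/u_t)\ge\ln T\int_0^1u_t\mathbf 1[u_t<T^{-x}]\,dx.$$
Hence $\mathrm{Ent}\ge\ln T\int_0^1n(x)\,dx$, and Fatou's lemma finishes the proof. ∎

In the rest of this appendix, constants may depend on $K$, $H$ and $|\mathcal O|$. The numbers $J$, $1/\eta$ and $n_\pi$ for $\pi\neq\hat\pi$ are at most $\ell^{O(1)}$. In contrast, $L$, $L^\eta=\ell^{1/\eta^3}$ and $e^{\eta^3\lambda}=\ell^{1/\eta}$ outgrow every power of $\ell$.

**Proof of Lemma 7.** We use a simplified form of the scheme of Gupta et al. (2019). Epoch $k$ lasts $2^k$ rounds. In each round, every policy is *probed* with probability $q_k=\min\{1/K,\ell^2/2^k\}$. Otherwise the learner plays the *leader*, which is the policy whose probes earned the most reward in the previous epoch.

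The epochs with $q_k=1/K$, together with the next one, cost $O(K\ell^2)$. The probes cost $O(K\ell^3)$ in expectation.

In any other epoch, $\sum_t(\mathbf 1[\pi\text{ is probed}]\,r_t-q_k\mu_t^\pi)$ is a martingale with increments bounded by $1$ and variance at most $\ell^2$. By Freedman's inequality, it exceeds $\Delta\ell^2/4$ in absolute value with probability at most $2e^{-\Omega(\Delta^2\ell^2)}$. So for large $T$, with probability $1-1/T$, this happens for no policy and no epoch.

On this event, let $C_k$ be the corruption of epoch $k$. If $C_k<2^k\Delta/4$, the next leader is optimal. Otherwise the next epoch costs at most $2^{k+1}\le8C_k/\Delta$. ∎

**Proof of Lemma 8.** The definition of $c_t$ implies that at each pair $(s,a)$, the true and corrupted laws are within $c_t$ in total variation. So $\mathrm{TV}(M_t(\pi),M'(\pi))\le Hc_t$.

For each $\pi$, draw independent *clean samples* $X_{\pi,1},X_{\pi,2},\dots$ from $M'(\pi)$. Couple the $k$-th observation of $\pi$ in the stage maximally with $X_{\pi,k}$. Call the round *altered* if the two differ. Given the past and $\pi_t$, this has probability at most $Hc_t$.

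We count altered rounds only while the corruption of the stage, including the current round, is at most $T_j/L^2$. This condition is decided before $\pi_t$ is drawn, and it holds throughout a light stage. The expected number of counted altered rounds is at most $HT_j/L^2$. An audit has probability $\ell^{O(1)}/T_j$, so the expected number of counted altered audits is at most $\ell^{O(1)}/L^2$.

*Case 1: $M'\in\mathrm{Alt}$.* With probability $1-\ell^{O(1)}/L^2$, no counted audit is altered. A light stage can then pass only if, for each $\pi\neq\hat\pi$, the first $n_\pi$ clean samples have their empirical law in $B_\pi$. By (6), (3) and independence, this has probability at most $\ell^{O(1)}L^{-1-\eta}$.

*Case 2: $M'\notin\mathrm{Alt}$.* Then $\mathrm{TV}(M'(\hat\pi),\hat Q(\hat\pi))>2\eta$. To pass, the tested empirical law of $\hat\pi$ must be more than $\eta$ away from $M'(\hat\pi)$. This requires one of two events.

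- The empirical law of the clean samples is more than $\eta/2$ away from $M'(\hat\pi)$. By (5), this has probability $O(e^{-\eta^2L/4})$.
- More than $\eta T_j/4$ rounds are altered. By Markov's inequality, this happens together with a light stage with probability at most $4H/(\eta L^2)$.

In both cases the total is below $1/L$ for large $T$. ∎

**Proof of Lemma 9.** Since $\eta\to0$, we have $\hat\pi=\pi^\star$ for large $T$. Let $w$ be $1+\varepsilon$ times an optimal solution of (2). It suffices to show that $w$ satisfies (3) for large $T$, because we can then round it up to the grid.

Suppose that it does not. Then along a sequence of horizons there are $M_n'\in\mathcal M$ and laws $Q_{n,\pi}\to M(\pi)$ such that $\pi^\star$ is suboptimal in $M_n'$, $M_n'(\pi^\star)\to M(\pi^\star)$, and
$$\sum_\pi w_\pi\,\mathrm{KL}(Q_{n,\pi}\|M_n'(\pi))<1.$$
Because $\pi^\star$ is suboptimal in $M_n'$, some pair $(s,a)$ has positive advantage over $\pi^\star$ there. The class $\mathcal M$ is compact. So after passing to a subsequence, this pair is fixed and $M_n'\to M'$.

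The policy $\pi^\star$ visits every state of $M$, and $M'(\pi^\star)=M(\pi^\star)$. Hence $M'$ agrees with $M$ on the actions of $\pi^\star$, and the value function of $\pi^\star$ in $M'$ is $V^\star$. The law $P'$ of $(s,a)$ in $M'$ therefore satisfies
$$\mathbb E_{P'}[\sigma+V^\star(s')]\ge V^\star(s).$$

By lower semicontinuity of the divergence and the chain rule,
$$\sum_\pi w_\pi d^\pi(s,a)\,\mathrm{KL}(P(s,a)\|P')\le1.$$
Thus $\mathrm{KL}(P(s,a)\|P')\le I(s,a)/(1+\varepsilon)$, and in particular $P'$ has full support. Raising its reward probability slightly makes it feasible for $I(s,a)$, with divergence still below $I(s,a)$. This is a contradiction. ∎

**Proof of Theorem 6(b).**

*Regret.* Phase 1 and the audits cost $\ell^{O(1)}$ in expectation, and Lemma 7 covers Phase 3. It remains to bound the time spent in Phase 2 with a suboptimal $\hat\pi$.

By Markov's inequality, stage $k$ is reached and is not light with probability at most $L^{2-k}\,\mathbb EC$. We split according to the last stage $k<j$ that is not light, and apply Lemma 8 to each stage between $k$ and $j$. The probability of reaching stage $j$ with a suboptimal $\hat\pi$ is then at most
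$$L^{-(j-1)}+\sum_{k<j}L^{2-k}\,\mathbb EC\cdot L^{-(j-1-k)}\le L^{-j}\big(L+JL^3\,\mathbb EC\big).$$
Multiplying by $T_j\le2L^j$ and summing over $j$ gives at most $2J^2L^3(1+\mathbb EC)$. For large $T$, the total regret is therefore at most $L^4(1+\mathbb EC)=g(T)(1+\mathbb EC)$.

*Entropy.* Let $M$ be regular and uncorrupted. Every sample size in the algorithm is at least $\eta\lambda$. By (5), the hypothesis of Lemma 9 fails with probability $e^{-\Omega(\eta^3\lambda)}$. If it holds, then (5) and Chernoff bounds for the numbers of plays show that each stage fails with probability $e^{-\Omega(\eta^3\lambda)}$. So the probability that this hypothesis fails or that Phase 3 is reached is $\ell^{-\omega(1)}$.

Phase 1 has no entropy. By (4), the entropy of Phase 3 is at most $1$ plus $\ln(eKT)$ times its expected number of suboptimal plays. By Lemma 7, this is at most $1+\ell^{-\omega(1)}\ell^{O(1)}=O(1)$.

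Let $n=(1+\eta)\sum_{\pi\ne\hat\pi}n_\pi$. By (4), stage $j$ has entropy at most $n\ln(eKT_j)=n(j\lambda+O(1))$. This is always $\ell^{O(1)}$. When Lemma 9 applies, $n\le((1+\varepsilon)W(M)+o(1))\lambda$. Therefore
$$\mathrm{Ent}\le\big((1+\varepsilon)W(M)+o(1)\big)\,\lambda^2\,\frac{J(J+1)}2.$$
Since $\lambda J=(1+o(1))\ln T$ and $\varepsilon$ is arbitrary, the claim follows. ∎

## Appendix F. Omitted Proofs in Section 5

**Proof of Corollary 10.** We suppress the stated factors. Apply Theorem 3 with $\rho=R$ and $\delta=T^{-2}$. Since $b\ge S^3A$, the last term is at most
$$\mathbf 1[SA\,C>R]\,T\sqrt{SA/b}\le\frac{(SA)^{3/2}T}{R\sqrt b}\,C\le\kappa C.$$

For necessity, take a deterministic $A$-ary tree with $D$ levels of states. Its last level has $K=A^D\ge SA/4$ state-action pairs. Pair $i$ leads with probability $\mu^i$ to an absorbing state that pays $1/H$ per step. Otherwise it leads to an absorbing state that pays nothing.

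This simulates a $K$-armed bandit. Regret is scaled by $(H-D)/H\ge1/2$, and corruption is scaled by $H$. An $(R,\kappa)$-robust learner thus gives a $(2R,2H\kappa)$-robust bandit learner. By Lemma 1(a), its entropy is no larger. Now apply Theorem 4. ∎

**Proof of Theorem 11.**

*The learner.* Let $b=\lceil\frac12\log_2T\rceil$, and draw $\xi$ uniformly from $\{1,\dots,2^b\}$. Assign round $t$ to the largest $j\in\{0,\dots,b\}$ such that $2^j$ divides $t+\xi$. Each round goes to $j$ with probability at most $2^{-j}$. Also, $j$ receives at least one of any $2^{j+1}$ consecutive rounds.

Let $\rho_0=\sqrt{\beta_1T}+\beta_3+c\sqrt{T\ln T}$ for a large constant $c$. Run epochs with $\rho=\rho_0,2\rho_0,4\rho_0,\dots$. In each epoch, every $j$ runs a new copy of the base algorithm with $\theta=\rho/\beta_2$ and a polynomially small $\delta$.

Let $N_j$, $Y_j$, $C_j$ and $\mathrm{Reg}_j$ be the rounds, reward, corruption and regret of copy $j$ so far in the epoch. End the epoch when the intervals $[(Y_j-3\rho)/N_j,\,(Y_j+3\rho)/N_j]$ with $N_j\ge1$ have no common point.

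*One epoch.* Condition on $\xi$, and write $\mu^\star=\mu^{\pi^\star}$. By Azuma's inequality and Assumption 1, with probability $1-1/T$, at all times,
$$Y_j\le N_j\mu^\star-\mathrm{Reg}_j+C_j+\rho,\qquad\text{and}\qquad Y_j\ge N_j\mu^\star-3\rho\ \text{ if }C_j\le\theta.$$
If $C\le\theta$, all the intervals contain $\mu^\star$. So only values $\rho\le\max\{\rho_0,2\beta_2C\}$ occur.

Consider an epoch just before its last round, and let $N=\sum_iN_i$. Suppose that $C_j\le\theta$. If $N_j=0$, then $N<2^{j+1}$. Otherwise $N/N_j\le2^{j+2}$, and a common point of the intervals is at least $\mu^\star-6\rho/N_j$. It follows that, for every $i$,
$$\mathrm{Reg}_i\le6\rho N_i/N_j+4\rho+C_i.$$
In both cases the epoch has regret $O(\rho2^j+b\rho+C)$.

*Averaging over the shift.* Let $\bar C_j$ be the total corruption of all rounds assigned to $j$, so that $\mathbb E\bar C_j\le2^{-j}C$. Let $j^\star$ be the least $j$ with $\bar C_j\le\theta$, or $b+1$ if there is none. The bound above holds with $j=j^\star$ in either case, because $\rho2^b\ge T$. By Markov's inequality,
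$$\mathbb E[\rho2^{j^\star}]\le\rho+\rho\sum_{j=0}^b2^{j+1}\,\frac{2^{-j}C}\theta=\rho+2(b+1)\beta_2C.$$
Summing over the logarithmically many values of $\rho$ proves the upper bound.

*The converse.* Run the learner on two arms with deterministic rewards $1/2$ and $0$. Some seed pulls the second arm at most $2R$ times. Now let the true rewards be $1/2$ and $1$, and corrupt the second to $0$ in exactly those rounds. With probability at least $2^{-b}$, the learner has this seed and suffers regret at least $T/2-R$. Hence $2^{-b}(T/2-R)\le R+2\kappa R$. ∎

**Proof of Theorem 12.**

*From 1 to 2.* One-way functions give a pseudorandom generator with any polynomial stretch (Håstad et al., 1999). On two arms, COBE is efficient and reads $O(T\log T)$ bits. It satisfies $\mathbb E[\mathrm{Reg}-\kappa C]\le\kappa\sqrt T$ for a polylogarithmic integer $\kappa$ (Wei et al., 2022, Theorem 3). Generate its bits from a seed of length $\lfloor T^\gamma\rfloor$.

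Against an efficient adversary, a polynomial-size circuit can simulate the interaction and compute $\mathrm{Reg}-\kappa C$. This quantity is polynomially bounded. So its expectation changes by $o(1)$, or else the circuit would distinguish the generator from true bits.

*From 2 to 3.* This is immediate.

*From 3 to 1.* Suppose that one-way functions do not exist. We use the following result of Impagliazzo and Luby (1989). For every polynomial-time $f$, there is an efficient sampler $\mathrm{Inv}$ such that, for infinitely many $n$ and uniform $X\in\{0,1\}^n$, the pairs $(X,f(X))$ and $(\mathrm{Inv}(f(X)),f(X))$ are within $1/n$ in total variation.

Take the learner from statement 3, and put $b=T^\gamma$ and $\kappa=(\ln T)^c$. Let $\Delta$ be the largest power of two with $\Delta^2\le1/(128(b+1))$.

Given $n$, let $T$ be the largest power of two with $T^2\le n$. The function $f$ reads from its input the learner's bits, the coins for the rewards, and an index $t\le T$. It runs the learner on the uncorrupted $M_\Delta$, and outputs $t$ and the history before round $t$.

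In round $t$, the adversary applies $\mathrm{Inv}$ to $t$ and the history. It sets $z_t=1$ if the learner would pull arm 2 with the bits obtained. Let $\tilde p_t$ be the conditional probability of this event. For infinitely many $T$, in the uncorrupted $M_\Delta$,
$$\sum_t\mathbb E|\tilde p_t-p_t(2)|\le T/n\le1.$$
Since $p(1-p)\le p\ln(1/p)$, it follows that
$$\mathbb E\sum_t(1-z_t)\mathbf 1[\pi_t=2]\le\mathrm{Ent}+1\le b+1,\qquad\mathbb E\sum_tz_t\le\mathbb EN_2+1.$$

The learner's guarantee gives $\mathbb EN_2\le\kappa\sqrt T/\Delta=o(T/\kappa)$. So Lemma 13 applies, and its adversary is efficient. It forces
$$\mathbb E\,\mathrm{Reg}-\kappa\,\mathbb EC\ge\Delta T/16=\Omega(T^{1-\gamma/2})$$
for infinitely many $T$. This eventually exceeds $\kappa\sqrt T$, a contradiction. ∎
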